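# A maximum principle for state-dependent delays without monotonicity, by means of directional derivative containers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maximum principle is proved for differential equations in $\mathbb R^n$ whose delays depend on time, state and control. The data are continuously differentiable, the initial function is Lipschitz continuous, and the controls are measurable with values in a compact set. Terminal and state constraints are allowed. The delayed times may advance, retreat or stand still along the optimal trajectory. The costate is of bounded variation, the delayed velocity in the adjoint equation becomes a multiplier, and the Hamiltonian satisfies an equation that does not follow from the other conditions. A polynomial example shows that the classical adjoint equation is false in general. The result is derived from a maximum principle for non-Lipschitzian retarded Volterra equations in separable Banach space. That principle requires certain compactness properties and a target of finite codimension, but no controllability.

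## 1. Introduction

This paper concerns the optimal control of equations in which the delay depends on the state. The simplest such equation is

$$\dot x(t)=g\big(t,x(t),x(\alpha(t,x(t))),u(t)\big),\qquad \alpha(t,x)\le t,\quad t\in[0,T]. \tag{1}$$

The functions $g$ and $\alpha$ are smooth, the controls are measurable, and a criterion $\phi(x(T))$ is to be maximized under terminal and state constraints.

Let $x^*$ be optimal, and call $a(t):=\alpha(t,x^*(t))$ its *delayed time*. Formally, a variation $q$ of the trajectory changes the delayed state by

$$q(a(t))+\dot x^*(a(t))\,\alpha_x q(t). \tag{2}$$

Now $x^*$ is only Lipschitz continuous, so (2) has a meaning only if $a(\cdot)$ spends no time in the null set where $\dot x^*$ fails to exist. The customary remedy is to assume that $\dot a\ge\text{const}>0$. This is in general an assumption about the unknown solution, and optimization can work against it. If a large past value of the state is profitable, the optimal delayed time may run to a corner of $x^*$ and stay there. Theorem 2 exhibits this behaviour and shows that it survives small perturbations of the right-hand side.

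Theorem 1 is a maximum principle with no assumption on the motion of the delayed times. It differs from the classical form in three respects.

- The costate may have jumps and a singular part, even without state constraints.
- The vector $\dot x^*(a(t))$ is replaced by a multiplier $\xi(t)$ in the convex hull of the limits of difference quotients of $x^*$ at $a(t)$. In general, $\xi(t)$ cannot be taken to be a function of $a(t)$.
- The Hamiltonian satisfies an equation with jumps. It may be needed to locate the point at which the delayed time stops.

Necessary conditions for (1) go back to Asher and Sebesta (1971), and a recent treatment is Jiang, Mendico, Wei, Zeng and Zheng (2026). These works rest on the linearization (2). That linearization is justified for monotone delayed times in Brokate and Colonius (1990) and Hartung and Turi (1997), for piecewise monotone ones in Hartung (2013), and for continuously differentiable solutions in Walther (2003). I know of no earlier maximum principle for (1) that dispenses with assumptions of this kind. For general delays that do not depend on the state, see Banks (1968) and Neustadt (1976). For Lipschitzian dependence on the history, see Clarke and Wolenski (1996).

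The starting point here is Seierstad (1999), where nonsmooth retarded Volterra equations in Banach space are treated by means of directional derivative containers. A container encloses, up to a vanishing error, the difference quotients at a single point. This suits (1), because the slopes of trajectories uniformly close to $x^*$ need not be close to those of $x^*$. Two things prevent a direct application. The right-hand side of (1) is in general not Lipschitz continuous on any ball of continuous functions. Moreover, Seierstad's necessary conditions require linearized controllability at all controls near the optimal one, even for finitely many terminal constraints.

Theorem 3 removes both obstacles for targets of finite codimension and containers generated by compact convex sets of linear operators. Lipschitz continuity is replaced by estimates on measures of noncompactness and a growth bound at the optimal trajectory. Theorem 4 applies this to state-dependent delays in Banach space, under a compactness assumption on the difference quotients of $x^*$. Targets of infinite codimension, which Seierstad allows, are not covered.

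The use of a fixed point theorem with differentiability at one point only is familiar from Halkin (1974). Sets of linear maps replace the derivative in Jeyakumar and Luc (1998) and Sussmann (2008). For equations in $\mathbb R^n$ without delay, Theorem 3 is of the same type as Sussmann's results. Rapid switching and changes of the time variable are classical devices. The treatment of the Volterra kernel as a function with values in a space of continuous functions is taken from Seierstad (1999).

## 2. Notation and terminology

Let $J:=[0,T]$ and $I:=[-r,T]$, where $r\ge0$. Let $X$ be a real separable Banach space and let $E:=C(I,X)$, with the sup-norm $|\cdot|$. Put $|x|_s:=\max_{t\le s}|x(t)|$. Integrals are Lebesgue or Bochner integrals. A set-valued function is measurable if, for each open set, the set of points at which it meets that open set is measurable.

For $b\in L_1(J,E)$, define $Vb\in E$ by

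$$(Vb)(t):=\int_0^{\max\{t,0\}}b(s)(t)\,ds .$$

For $\mu\in E^*$ and $q\in E$, let $\mu_q$ be the signed measure representing the functional $\theta\mapsto\langle\mu,\theta q\rangle$ on $C(I,\mathbb R)$. Define $P_\mu(s)\in E^*$ by $\langle P_\mu(s),q\rangle:=\mu_q((s,T])$. Then $|P_\mu(s)|\le|\mu|$ and

$$\langle\mu,Vb\rangle=\int_J\langle P_\mu(s),b(s)\rangle\,ds . \tag{3}$$

For $b$ equal to an indicator function times a fixed $q$, this is Fubini's theorem. The general case follows by density.

For a bounded set $Q\subset E$, let $\chi(Q)$ be the infimum of the numbers $\rho$ such that finitely many balls of radius $\rho$ cover $Q$. Define $\chi_s(Q)$ in the same way from the seminorm $|\cdot|_s$.

A map $\Phi$ is *Hadamard differentiable* at $x$ if, for a bounded linear operator $\Phi'$, the quotient $(\Phi(x+\varepsilon q')-\Phi(x))/\varepsilon$ tends to $\Phi'q$ when $\varepsilon\searrow0$ and $q'\to q$. Gâteaux derivatives are also required to be bounded and linear.

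Finally, given $x^*\in E$ and $a\in I$, consider the quotients

$$\frac{x^*(t)-x^*(a)}{t-a},\qquad t\in I,\ t\ne a. \tag{4}$$

The closed convex hull of their cluster points as $t\to a$ is denoted $D(a)$. If the quotients form a relatively compact set, then $D(a)$ is nonempty and compact, and their distance to $D(a)$ tends to zero as $t\to a$. If $\dot x^*(a)$ exists, then $D(a)=\{\dot x^*(a)\}$. At a corner, $D(a)$ is the segment joining the one-sided derivatives.

## 3. The control system

The state equation, in $\mathbb R^n$, is

$$\begin{aligned}\dot x(t)&=g(t,x(t),y_1(t),\dots,y_m(t),u(t))\quad\text{a.e. in }J,\\ y_i(t)&=x\big(\alpha_i(t,x(t),u(t))\big),\qquad x=x_0\ \text{ on }[-r,0].\end{aligned}\tag{5}$$

The controls are the measurable functions $u:J\to U$. The problem is

$$\max\ \phi(x(T)),\quad\text{subject to (5)},\quad \psi(x(T))\in C_0,\quad c(t,x(t))\le0\ \text{ on }J. \tag{6}$$

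The following is assumed.

> $U$ is a compact metric space, $x_0$ is Lipschitz continuous, and $C_0\subset\mathbb R^d$ is closed and convex. The functions $\phi$, $\psi$ and $c$ are $C^1$, with $\phi$ and $c$ real-valued. The functions $g$ and $\alpha_i$ are continuous, and so are their first partial derivatives in all variables other than $u$. $\qquad$ (7)

Let $(x^*,u^*)$ be admissible. It is assumed that $-r\le\alpha_i(t,x,u)\le t$ for all $u$ and all $(t,x)\in J\times\mathbb R^n$ near the graph of $x^*$. Vanishing delays are thus allowed. The pair is called *optimal* if it solves (6) among admissible pairs with trajectories uniformly near $x^*$. Note that $x^*$ is Lipschitz continuous on $I$.

Write $a_i(t):=\alpha_i(t,x^*(t),u^*(t))$ and

$$v(t,u):=g\big(t,x^*(t),x^*(\alpha_1(t,x^*(t),u)),\dots,x^*(\alpha_m(t,x^*(t),u)),u\big).$$

Partial derivatives written without arguments are evaluated along the optimal pair. Multipliers and gradients are row vectors.

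## 4. Necessary conditions for optimality

**Theorem 1.** Let $(x^*,u^*)$ be optimal in the problem of Section 3. Then there exist

- a number $\lambda_0\ge0$, a vector $\nu\in\mathbb R^d$ and a finite measure $\gamma\ge0$ on $J$, not all zero,
- measurable functions $\xi_i:J\to\mathbb R^n$, and
- a right-continuous function $p$ of bounded variation on $[0,T)$,

with the following properties. The measure $\gamma$ is carried by $\{t:c(t,x^*(t))=0\}$, and $\nu\,(y-\psi(x^*(T)))\ge0$ for all $y\in C_0$. Furthermore,

$$\xi_i(t)\in D(a_i(t))\quad\text{a.e.} \tag{8}$$

With $w_i:=p\,g_{y_i}$ and $\eta_i:=w_i\xi_i$, for all $t\in[0,T)$,

$$\begin{aligned}p(t)={}&\lambda_0\phi_x+\nu\psi_x-\int_{(t,T]}c_x\,d\gamma+\int_t^T\Big(p\,g_x+\sum_i\eta_i\alpha_{i,x}\Big)ds\\&+\sum_i\int_{\{s:\ a_i(s)>t\}}w_i(s)\,ds .\end{aligned} \tag{9}$$

The maximum condition holds:

$$p(t)\dot x^*(t)=h(t):=\max_{u\in U}p(t)v(t,u)\quad\text{a.e.} \tag{10}$$

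Finally, for $0\le t_1<t_2<T$,

$$\begin{aligned}h(t_2)-h(t_1)={}&\int_{t_1}^{t_2}\Big(p\,g_t+\sum_i\eta_i\alpha_{i,t}\Big)ds-\int_{(t_1,t_2]}c_t\,d\gamma\\&-\sum_i\int_{\{s:\ t_1<a_i(s)\le t_2\}}\eta_i(s)\,ds .\end{aligned} \tag{11}$$

**Remark 1.** Suppose that $m=1$ and that there is no state constraint. At any $\sigma\in(0,T)$, (9) and (11) give

$$p(\sigma-)-p(\sigma)=\int_{\{a=\sigma\}}w\,ds,\qquad h(\sigma-)-h(\sigma)=\int_{\{a=\sigma\}}w\,\xi\,ds . \tag{12}$$

The second equality takes the place of the continuity of the Hamiltonian at a corner.

The next result describes how much of the classical form remains true.

**Corollary 1.** In Theorem 1, assume that the $\alpha_i$ do not depend on $u$ and that there is no state constraint.

**a.** $\xi_i(t)=\dot x^*(a_i(t))$ for a.e. $t$ such that $\dot a_i(t)\ne0$. If $\dot a_i\neq0$ a.e. for every $i$, then $p$ is absolutely continuous and

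$$-\dot p(t)=p\,g_x+\sum_i w_i(t)\,\dot x^*(a_i(t))\,\alpha_{i,x}+\sum_i\ \sum_{s:\,a_i(s)=t}\frac{w_i(s)}{|\dot a_i(s)|}\quad\text{a.e.}$$

**b.** Let $m=1$ and let $a$ be nondecreasing. Redefine $u^*$ on a null set so that it attains the maximum in (10) at every $t\in[0,T)$. Then

$$\eta(t)=w(t)\,v\big(a(t),u^*(a(t))\big)$$

for a.e. $t$ that satisfies $a(t)>0$ and lies in no interval of constancy of $a$.

On intervals of constancy the classical form fails. Consider the problem

$$\begin{gathered}\max\ \int_0^4\Big[x_1(x_2(t))-\tfrac16\big(t-x_2(t)\big)^2\Big]dt-\tfrac34x_1(4),\\ \dot x_1=u_1,\quad \dot x_2=u_2,\quad |u_1|,|u_2|\le1,\\ x_1(t)=t\ \text{ and }\ x_2(t)=-1\ \text{ on }[-6,0].\end{gathered}\tag{13}$$

The delayed time is $x_2$. The problem takes the form (6) when the integral is made a third state variable. As there are no constraints, $\lambda_0$ can be taken equal to 1. Only the first component of the multiplier in (8) matters, and it is denoted $\xi$.

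**Theorem 2.**

**a.** Problem (13) has the unique optimal trajectory $x_1^*=\min\{t,4-t\}$, $x_2^*=\min\{t-1,2\}$ on $[0,4]$. Conditions (9) and (10) force $\xi(t)=-(t-2)/3$ a.e. on $(3,4)$. Hence they cannot hold with $\xi(t)=\dot x_1^*(x_2^*(t))$, whatever value is assigned to $\dot x_1^*(2)$. Nor can $\xi(t)$ be chosen among the one-sided derivatives.

**b.** For each $\sigma\in[1,9/4]$, the trajectory $x_1=\min\{t,2\sigma-t\}$, $x_2=\min\{t-1,\sigma\}$ satisfies (8)–(10). It satisfies (11) as well only for $\sigma=2$.

**c.** Add to the integrand and to the two right-hand sides in (13) any $C^1$ functions of $t$, $x_1$, $x_2$ and the delayed value of $x_1$. If these functions and their first derivatives are uniformly small enough, then optimal solutions exist. Along each of them, $x_2$ is constant on a terminal interval of length greater than $1/2$, and no $\xi$ satisfying (8)–(10) is a.e. constant on that interval.

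The proofs are given in Sections 8 and 9.

## 5. More general necessary conditions

Let $x^*\in E$, and let $B$ be the closed ball in $E$ with centre $x^*$ and radius $\varsigma>0$. Let $Z\subset E$ be convex. Let $F$ be a family of functions $f:J\times B\to E$ which is *closed under switching*: if $f,\tilde f\in F$, then $F$ contains every function equal to $f$ for $s$ in a measurable set and to $\tilde f$ for all other $s$. The state equation is

$$x=z+Vf(\cdot,x),\qquad z\in Z,\quad f\in F. \tag{14}$$

With $f(t,s,x):=f(s,x)(t)$, it reads $x(t)=z(t)+\int_0^tf(t,s,x(\cdot))\,ds$ on $J$. Mild solutions of semilinear evolution equations are of this form. Varying the free term $z$ allows free initial data and parameters.

The problem is

$$\max\ \phi(x),\quad\text{subject to (14)},\quad x\in B,\quad G(x)\in C,\quad \Psi(x)=0. \tag{15}$$

Here $C$ is a closed convex set with nonempty interior in a Banach space $Y$. The maps $\phi:B\to\mathbb R$, $G:B\to Y$ and $\Psi:B\to\mathbb R^d$ are Hadamard differentiable at $x^*$, and $\Psi$ is continuous. A closed convex target in a finite-dimensional space fits this form, with $\Psi=0$ describing its affine hull. Solutions of (14) need not be unique, and all of them take part in the maximization.

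Let $(x^*,z^*,f^*)$ be optimal. The conditions below are to hold for a.e. $s$. Each $f\in F$ is assumed to be measurable in $s$ and continuous in $x$, and for some integrable $k^f$,

$$|f(s,x)|\le k^f(s),\qquad \chi(f(s,Q))\le k^f(s)\,\chi_s(Q)\qquad(x\in B,\ Q\subset B). \tag{16}$$

The other conditions concern only $f^*$ at $x^*$. Put

$$\Delta(s,q,\varepsilon):=\big[f^*(s,x^*+\varepsilon q)-f^*(s,x^*)\big]/\varepsilon .$$

It is assumed that, for some integrable $k$,

$$|\Delta(s,q,\varepsilon)|\le k(s)|q|_s,\qquad \chi\big(\{\Delta(s,q_n,\varepsilon_n)\}_n\big)\le k(s)\,\chi_s(\{q_n\}_n), \tag{17}$$

the latter for all bounded sequences $q_n$ and all $\varepsilon_n\searrow0$.

Fix a sequence $q^j$ that is dense in the unit ball of $E$. Let $\mathcal L$ be the completion of the space of bounded linear operators on $E$ in the norm $\sum_j2^{-j}|Aq^j|$. It is a separable Banach space. On sets bounded in operator norm, it induces the strong operator topology.

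A *linear container* is a measurable function $s\mapsto\mathcal A(s)\subset\mathcal L$ with the following two properties. Its values are nonempty compact convex sets of operators satisfying $|Aq|\le k(s)|q|_s$, and

$$\operatorname{dist}\big(\Delta(s,q_n,\varepsilon_n),\mathcal A(s)q\big)\to0\quad\text{whenever } q_n\to q,\ \varepsilon_n\searrow0. \tag{18}$$

In particular, $\mathcal A(s)q$ is a directional derivative container in the sense of Seierstad (1999).

**Theorem 3.** (Linear containers, no controllability.) Let $(x^*,z^*,f^*)$ be optimal in (15). Assume (16) and (17), and let $\mathcal A$ be a linear container. Then there exist $(\lambda_0,\lambda,\nu)\ne0$ in $[0,\infty)\times Y^*\times\mathbb R^d$, a measurable selection $A(s)\in\mathcal A(s)$, and $\mu\in E^*$, such that

$$\langle\mu,q\rangle=\lambda_0\phi'q+\langle\lambda,G'q\rangle+\nu\Psi'q+\int_J\langle P_\mu(s),A(s)q\rangle\,ds\qquad(q\in E), \tag{19}$$

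$$\langle\lambda,y-G(x^*)\rangle\ge0\quad(y\in C),\qquad\langle\mu,z-z^*\rangle\le0\quad(z\in Z), \tag{20}$$

and, for each $f\in F$,

$$\langle P_\mu(s),f(s,x^*)-f^*(s,x^*)\rangle\le0\quad\text{a.e.} \tag{21}$$

**Remark 2.** The inequalities involving $\chi$ are void for differential equations in $\mathbb R^n$, since the values of $f$ then lie in a finite-dimensional subspace of $E$. Given a linear container, they also hold if each $f(s,\cdot)$ is Lipschitz continuous for $|\cdot|_s$ with integrable rank. In the Lipschitzian case, a Gâteaux derivative of $f^*(s,\cdot)$ at $x^*$ is a one-point linear container.

Now let $F$ consist of the functions

$$f(s,x)=g\big(s,x,x(\alpha_1(s,x)),\dots,x(\alpha_m(s,x))\big),\qquad -r\le\alpha_i(s,x)\le s, \tag{22}$$

where $(g,\alpha)$ runs through a family of pairs closed under switching. Here $g(s,x,y)\in E$ is defined for $x\in B$ and $|y_i|\le|x^*|+\varsigma$. The optimal pair is $(g^*,\alpha^*)$, and $a_i(s):=\alpha_i^*(s,x^*)$. The assumptions are as follows.

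> For each pair, $g$ and $\alpha$ are measurable in $s$, and $\alpha$ is continuous in $x$. For some integrable $k^g$, the function $g(s,\cdot,\cdot)$ is bounded by $k^g(s)$ and has Lipschitz rank $k^g(s)$ for the seminorm $|x|_s+\sum_i|y_i|$. $\qquad$ (23)

> Each $\alpha_i^*(s,\cdot)$ has Lipschitz rank $M$ for $|\cdot|_s$, with $M$ constant, and is Gâteaux differentiable at $x^*$. The function $g^*(s,\cdot,\cdot)$ is Gâteaux differentiable at $(x^*,x^*(a_1(s)),\dots,x^*(a_m(s)))$. $\qquad$ (24)

> For $a=a_i(s)$, the quotients (4) form a relatively compact set bounded by $\kappa(s)$, where $\kappa k^{g^*}$ is integrable. $\qquad$ (25)

Condition (25) holds if $x^*$ is Lipschitz continuous and either $\dim X<\infty$ or $x^*$ has one-sided derivatives at the points $a_i(s)$. Other trajectories need only be continuous.

**Theorem 4.** (State-dependent delays in Banach space.) Let $(x^*,z^*,f^*)$ be optimal in (15), with $F$ given by (22), and assume (23)–(25). Then the conclusion of Theorem 3 holds with

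$$A(s)q=g^*_xq+\sum_ig^*_{y_i}\big[q(a_i(s))+\xi_i(s)\,\alpha^*_{i,x}q\big] \tag{26}$$

for some measurable functions $\xi_i(s)\in D(a_i(s))$.

## 6. Auxiliary results

Three known results are used.

**A.** A continuous map $\Phi$ of a nonempty closed bounded convex subset of a Banach space into itself has a fixed point if $\chi(\Phi(Q))\le\frac12\chi(Q)$ for all subsets $Q$. (Darbo's theorem; see Deimling (1985), Section 9.)

**B.** A measurable function with nonempty closed values in a separable Banach space has a sequence of measurable selections that is dense in each value. A function with compact convex values is measurable if its support function in each direction is measurable. (Castaing and Valadier (1977), Chapter III.)

**C.** If the values are compact, convex and integrably bounded, the measurable selections form a weakly compact subset of $L_1$. (Diestel, Ruess and Schachermayer (1993).)

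Given an integrable $k\ge0$, put

$$\Lambda(t):=2\int_0^{\max\{t,0\}}k\,ds,\qquad \|x\|:=\max_{t\in I}e^{-\Lambda(t)}|x(t)| .$$

This is an equivalent norm on $E$. Let $\hat\chi$ be the corresponding measure of noncompactness. Then $|x|_s\le e^{\Lambda(s)}\|x\|$ and $\chi_s\le e^{\Lambda(s)}\hat\chi$. Moreover,

$$|b(s)|\le\rho\,k(s)e^{\Lambda(s)}\ \text{ a.e.}\quad\Longrightarrow\quad\|Vb\|\le\rho/2. \tag{27}$$

**Lemma 1.** Let $b_n\in L_1(J,E)$ have a common integrable bound, and let $\chi(\{b_n(s)\}_n)\le\rho\,k(s)e^{\Lambda(s)}$ a.e. Then $\hat\chi(\{Vb_n\}_n)\le\rho/2$.

*Proof.* Let $E_N$ be increasing finite-dimensional subspaces with dense union in $E$. The measurable functions $d_N(s):=\sup_n\operatorname{dist}(b_n(s),E_N)$ decrease to a limit $d_\infty(s)\le\chi(\{b_n(s)\}_n)$.

For fixed $N$, choose measurable $c_n:J\to E_N$ with $|b_n-c_n|\le d_N+1/N$. The coordinates of the $c_n$ in a basis of $E_N$ have a common integrable bound. So $\{Vc_n\}_n$ is relatively compact, by the Arzelà–Ascoli theorem. By (27),

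$$\|V(b_n-c_n)\|\le\rho/2+\int_J(d_N-d_\infty+1/N)\,ds .$$

The integral tends to zero as $N\to\infty$. $\square$

Let $\mathcal A$ be a linear container. Let $\Xi$ be the set of its measurable selections, with the weak topology of $L_1(J,\mathcal L)$. By B and C, $\Xi$ is nonempty, convex and compact. It is metrizable, since $L_1(J,\mathcal L)$ is separable. For $A\in\Xi$, put $K_Aq:=V(A(\cdot)q)$. By (27), $\|K_A\|\le1/2$, so $S_A:=(\mathrm{id}-K_A)^{-1}$ exists.

**Lemma 2.** The maps $(A,q)\mapsto K_Aq$ and $(A,q)\mapsto S_Aq$ are continuous from $\Xi\times E$ into $E$.

*Proof.* Let $A_n\to A$ in $\Xi$. Evaluation at $q^j$ is a bounded linear map from $\mathcal L$ to $E$, so $K_{A_n}q^j\to K_Aq^j$ weakly. The sets $\mathcal A(s)q^j$ are compact. Lemma 1 with $\rho=0$ therefore shows that the convergence is in norm. The uniform bound on $K_A$ and the density of the $q^j$ give the first assertion. The second follows from the Neumann series. $\square$

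Let $\Sigma:=\{\beta\in\mathbb R^N:\beta_j\ge0,\ \sum_j\beta_j=1\}$ and let $\varepsilon\in(0,1)$. Divide $J$ into $l$ equal cells. From the left end of each cell, mark off consecutive intervals of lengths $\varepsilon\beta_1T/l,\dots,\varepsilon\beta_NT/l$. Let $J_j(\beta)$ be the union of the $j$-th intervals. These sets are disjoint, and they depend continuously in measure on $\beta\in\Sigma$.

**Lemma 3.** (Rapid switching.) For any integrable function $b$ with values in a Banach space,

$$\sup_{t,\,j,\,\beta}\Big|\int_0^t\big(1_{J_j(\beta)}-\varepsilon\beta_j\big)\,b\,ds\Big|\to0\quad\text{as } l\to\infty .$$

*Proof.* The factor in parentheses is bounded by 1 and has integral zero over each cell. This gives the result for step functions, and these are dense in $L_1$. $\square$

## 7. Proof of Theorem 3

Assume that the conclusion is false. An admissible triple with a larger value of $\phi$ will be constructed.

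*Step 1. Improving variations for all linearizations.* Let $W$ be the convex hull of the functions

$$z-z^*+V\big(f(\cdot,x^*)-f^*(\cdot,x^*)\big),\qquad z\in Z,\ f\in F. \tag{28}$$

Let $O$ be the open convex cone $\bigcup_{t>0}t\,(\operatorname{int}C-G(x^*))$, and let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^d$. We claim that for each $(A,e)\in\Xi\times\mathbb B$, there is a $\zeta\in W$ such that $q=S_A\zeta$ satisfies

$$\phi'q>0,\qquad G'q\in O,\qquad\text{and}\quad e\cdot\Psi'q>0\ \text{ if }|e|=1. \tag{29}$$

Suppose that this fails for a pair with $|e|=1$. Then the convex set of triples $(\phi'q,G'q,e\cdot\Psi'q)$, $q\in S_AW$, is disjoint from the open convex cone $(0,\infty)\times O\times(0,\infty)$. Hence some nonzero functional $(\lambda_0,\lambda,\lambda_1)$ is nonpositive on the set and nonnegative on the closure of the cone. Put $\nu:=\lambda_1e$. If the claim fails for a pair with $|e|<1$, omit the third component and put $\nu:=0$.

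In both cases, define

$$\mu:=(\lambda_0\phi'+\lambda\circ G'+\nu\Psi')\circ S_A .$$

Then (19) holds by (3), and $\mu\le0$ on $W$. The signs of the separating functional give $\lambda_0\ge0$ and (20). To obtain (21), use in (28) the free term $z^*$ and the function that equals $f$ where (21) is violated and $f^*$ elsewhere. So the conclusion of the theorem would hold. This proves the claim.

For fixed $\zeta$, condition (29) is open in $(A,e)$, by Lemma 2. For fixed $(A,e)$, it is convex in $\zeta$. A finite partition of unity on $\Xi\times\mathbb B$ therefore gives pairs $(z_j,f_j)$, $j=1,\dots,N$, with corresponding functions $\zeta_j$ of the form (28), and a continuous map $\beta:\Xi\times\mathbb B\to\Sigma$, such that

$$q=S_A\sum_j\beta_j(A,e)\,\zeta_j\quad\text{satisfies (29), for all }(A,e). \tag{30}$$

*Step 2. Perturbed controls.* Enlarge $k$ so that it dominates $k^{f^*}$ and all $k^{f_j}$, and use this $k$ to define $\|\cdot\|$. Put $b_j:=f_j-f^*$ and

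$$R:=2\Big(\max_j|z_j-z^*|+2\int_Jk\,ds+2N\Big),\qquad B_\varepsilon:=\{x:\|x-x^*\|\le R\varepsilon\}.$$

Let $\varepsilon\in(0,1)$ be so small that $B_\varepsilon\subset B$. Define

$$\omega_\varepsilon(s):=\max_j\ \sup_{x\in B_\varepsilon}|b_j(s,x)-b_j(s,x^*)| .$$

This function is measurable, since $E$ is separable. By continuity and dominated convergence, $\int_J\omega_\varepsilon\,ds\to0$ as $\varepsilon\to0$.

For each $\varepsilon$, choose the number of cells so large that the supremum in Lemma 3 is at most $\varepsilon^2$ for each of the functions $k$, $\omega_\varepsilon$ and $b_j(\cdot,x^*)$. For $\beta\in\Sigma$, put

$$z^\beta:=z^*+\varepsilon\sum_j\beta_j(z_j-z^*)\in Z,\qquad f^\beta:=f^*+\sum_j1_{J_j(\beta)}\,b_j\in F,$$

and let $\Pi(x,\beta):=z^\beta+Vf^\beta(\cdot,x)$. By dominated convergence, $\Pi$ is continuous on $B_\varepsilon\times\Sigma$. Furthermore,

$$\Pi(x,\beta)-x^*=V\big(f^*(\cdot,x)-f^*(\cdot,x^*)\big)+(z^\beta-z^*)+\sum_jV\big(1_{J_j(\beta)}b_j(\cdot,x)\big).$$

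By (17) and (27), the first term on the right has norm at most $\frac12\|x-x^*\|$. Since $|b_j|\le2k$, the remaining terms together have norm at most $R\varepsilon/2$. So $\Pi$ takes its values in $B_\varepsilon$.

The $j$-th term of the last sum differs from $\varepsilon\beta_jVb_j(\cdot,x^*)$ by at most $2\varepsilon^2+\varepsilon\int_J\omega_\varepsilon\,ds$. Hence, uniformly on $B_\varepsilon\times\Sigma$,

$$\Pi(x,\beta)-x^*=V\big(f^*(\cdot,x)-f^*(\cdot,x^*)\big)+\varepsilon\sum_j\beta_j\zeta_j+o(\varepsilon). \tag{31}$$

Finally, let $Q\subset B_\varepsilon$. For $x\in Q$, the value $f^\beta(s,x)$ lies in $f^*(s,Q)\cup\bigcup_jf_j(s,Q)$. By (16), this set has $\chi\le k(s)e^{\Lambda(s)}\hat\chi(Q)$. Lemma 1, applied to a dense sequence in $\Pi(Q\times\Sigma)$, gives

$$\hat\chi\big(\Pi(Q\times\Sigma)\big)\le\tfrac12\hat\chi(Q). \tag{32}$$

*Step 3. A linearization depending continuously on the trajectory.* For $x\in B_\varepsilon$ and $A\in\Xi$, put

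$$\rho(x,A):=\int_J\big|f^*(s,x)-f^*(s,x^*)-A(s)(x-x^*)\big|\,ds,\qquad \rho(x):=\inf_{A\in\Xi}\rho(x,A).$$

By switching among the selections given by B, one obtains

$$\rho(x)=\int_J\operatorname{dist}\big(f^*(s,x)-f^*(s,x^*),\ \mathcal A(s)(x-x^*)\big)\,ds. \tag{33}$$

The function $\rho(x,A)$ is convex in $A$, and it is continuous in $x$, uniformly in $A$. Hence the sets $\{x:\rho(x,A)<\rho(x)+\varepsilon^2\}$, $A\in\Xi$, form an open cover of $B_\varepsilon$. A locally finite partition of unity gives a continuous map $A_\varepsilon:B_\varepsilon\to\Xi$ with

$$\rho(x,A_\varepsilon(x))\le\rho(x)+\varepsilon^2. \tag{34}$$

*Step 4. A fixed point.* Let $\pi$ be the nearest point projection onto $\mathbb B$. The map

$$(x,e)\mapsto\Big(\Pi\big(x,\beta(A_\varepsilon(x),e)\big),\ \pi\big(e-\Psi(x)\big)\Big)$$

is continuous from $B_\varepsilon\times\mathbb B$ into itself. With the maximum norm on the product, the measure of noncompactness of a subset equals that of its projection on $E$. By (32) and A, the map has a fixed point $(x_\varepsilon,e_\varepsilon)$.

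The first component of the fixed point equation says that $x_\varepsilon$ solves (14). The second says that $-\Psi(x_\varepsilon)$ is normal to $\mathbb B$ at $e_\varepsilon$. Thus

$$\Psi(x_\varepsilon)=0,\quad\text{or else}\quad|e_\varepsilon|=1\ \text{ and }\ e_\varepsilon\cdot\Psi(x_\varepsilon)<0. \tag{35}$$

*Step 5. Passage to the limit.* Take $\varepsilon_n\searrow0$, and write $(x_n,e_n)$ for the fixed points. Put $A_n:=A_{\varepsilon_n}(x_n)$ and $q_n:=(x_n-x^*)/\varepsilon_n$. Then $\|q_n\|\le R$, and (31) gives

$$q_n=V\Delta(\cdot,q_n,\varepsilon_n)+\sum_j\beta_j(A_n,e_n)\,\zeta_j+o(1). \tag{36}$$

By (17) and Lemma 1, $\hat\chi(\{q_n\}_n)\le\frac12\hat\chi(\{q_n\}_n)$. So $\{q_n\}_n$ is relatively compact. Along a subsequence, $q_n\to q$, $A_n\to A$ in $\Xi$, and $e_n\to e$.

By (33), (18) and dominated convergence, $\rho(x_n)/\varepsilon_n\to0$. By (34), therefore, $V\Delta(\cdot,q_n,\varepsilon_n)-K_{A_n}q_n\to0$. Lemma 2 and (36) now give

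$$q=K_Aq+\sum_j\beta_j(A,e)\,\zeta_j .$$

So $q$ satisfies (29), by (30).

Since $\Psi(x^*)=0$, we have $\Psi(x_n)/\varepsilon_n\to\Psi'q$. If the second alternative in (35) occurred infinitely often, then $|e|=1$ and $e\cdot\Psi'q\le0$, contrary to (29). Hence $\Psi(x_n)=0$ for large $n$.

Next, $G'q=t\,(y-G(x^*))$ for some $t>0$ and $y\in\operatorname{int}C$. So $G(x_n)=(1-t\varepsilon_n)G(x^*)+t\varepsilon_ny_n$ with $y_n\to y$, and $G(x_n)\in C$ for large $n$.

Finally, $\phi'q>0$ gives $\phi(x_n)>\phi(x^*)$ for large $n$. This contradicts optimality. $\square$

## 8. Proofs of Theorems 4 and 1 and Corollary 1

**Proof of Theorem 4.** The functions (22) are measurable in $s$ and continuous in $x$.

To verify (16), let $Q\subset B$ and $\rho>\chi_s(Q)$. Cover $Q$ by finitely many $|\cdot|_s$-balls of radius $2\rho$ with centres in $Q$. If $x$ is in the ball with centre $\bar x$, then $f(s,x)$ is within $2(m+1)\rho\,k^g(s)$ of the compact set

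$$\{g(s,\bar x,\bar x(t_1),\dots,\bar x(t_m)):t_1,\dots,t_m\in[-r,s]\}.$$

Hence (16) holds.

Next fix $s$, and write $a_i=a_i(s)$. For $x=x^*+\varepsilon q$, put $t_i:=\alpha_i^*(s,x)$ and $\delta_i:=(t_i-a_i)/\varepsilon$. Then $|\delta_i|\le M|q|_s$, and

$$\frac{x(t_i)-x^*(a_i)}{\varepsilon}=q(t_i)+\delta_i\,\tilde\xi_i . \tag{37}$$

Here $\tilde\xi_i$ is the quotient (4) for $a=a_i$ and $t=t_i$, or any point of $D(a_i)$ if $t_i=a_i$. Thus $\Delta(s,q,\varepsilon)$ is the difference quotient of $g^*$, with step $\varepsilon$, in the direction

$$\big(q,\ q(t_1)+\delta_1\tilde\xi_1,\ \dots,\ q(t_m)+\delta_m\tilde\xi_m\big). \tag{38}$$

The first inequality in (17) follows, with $k:=(1+m+mM\kappa)\,k^{g^*}$.

As $g^*$ is Lipschitz continuous and Gâteaux differentiable, its difference quotients converge uniformly on compact sets of directions. Let $q_n$ be bounded, let $\varepsilon_n\searrow0$, and consider those $n$ for which $|q_n-\bar q|_s\le\rho$, where $\bar q$ is fixed. Replace $q_n$ by $\bar q$ in (38), keeping $t_i$, $\delta_i$ and $\tilde\xi_i$. For large $n$, this changes the quotient by at most $(m+1)\rho\,k^{g^*}(s)$. By (25), the new directions lie in a compact set, so the new quotients form a relatively compact set. Covering $\{q_n\}_n$ by finitely many such balls gives the second inequality in (17).

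Let $\mathcal A(s)$ be the set of operators (26) with $\xi_i\in D(a_i(s))$. It is compact and convex, and it has the required bound. If $q_n\to q$ and $\varepsilon_n\searrow0$, then in (37)

$$q_n(t_i)\to q(a_i),\qquad\delta_i\to\alpha_{i,x}^*q,\qquad\operatorname{dist}(\tilde\xi_i,D(a_i))\to0 .$$

This proves (18).

It remains to check measurability. The support function of $D(a_i(s))$ in a direction in $X^*$ is the upper limit of the corresponding scalar quotients. That limit can be taken over rational $t$, so it is measurable in $s$. By B, $D(a_i(\cdot))$ has a dense sequence of measurable selections, and hence so has $\mathcal A$. Thus $\mathcal A$ is a linear container, and Theorem 3 applies. The resulting selection $A(\cdot)$ has the form (26) with measurable $\xi_i$, by measurable selection from the compact sets of $(\xi_1,\dots,\xi_m)$ that represent $A(s)$. $\square$

**Proof of Theorem 1.** Let $\Theta$ be the separable Banach space of functions $\theta\in C^1(I,\mathbb R)$ that vanish on $[-r,0]$ and at $T$. For small $\theta$, the map $\tau_\theta(t):=t+\theta(t)$ is an increasing diffeomorphism of $I$ that preserves $J$. Consider the equation

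$$\begin{aligned}\dot{\hat x}(t)&=(1+\dot\theta(t))\,g\big(\tau_\theta(t),\hat x(t),\hat y_1(t),\dots,\hat y_m(t),\hat u(t)\big),\\ \hat y_i(t)&=\hat x\Big(\tau_\theta^{-1}\big(\alpha_i(\tau_\theta(t),\hat x(t),\hat u(t))\big)\Big).\end{aligned}\tag{39}$$

Keep the initial function, the criterion and the terminal constraint, and impose $c(\tau_\theta(t),\hat x(t))\le0$. If $(\hat x,\hat u,\theta)$ is admissible, then $(\hat x\circ\tau_\theta^{-1},\hat u\circ\tau_\theta^{-1})$ is admissible in (6), with the same value. So $(x^*,u^*,0)$ is optimal among triples with $\hat x$ near $x^*$ and $\theta$ small.

Treat $\theta$ as a constant state variable with free initial value, so that $X=\mathbb R^n\times\Theta$. In (39) and in the state constraint, $\theta$ is read as the value of this state variable at time 0. The set $Z$ consists of the functions $t\mapsto(x_0(\min\{t,0\}),\theta)$, $\theta\in\Theta$. The state constraint requires a function to lie in the nonpositive cone of $C(J,\mathbb R)$, which has interior points. The terminal constraint is split into equations for the affine hull of $C_0$ and a constraint within that hull.

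The problem now has the form (15), (22). The new delayed times lie in $[-r,t]$. For small $\varsigma$, (23) and (24) follow from (7), from the Lipschitz continuity of $\tau_\theta^{-1}(a)$ in $(\theta,a)$, and from

$$\tau_{\varepsilon\theta}^{-1}(a)=a-\varepsilon\theta(a)+O(\varepsilon^2)\quad\text{uniformly in }a .$$

Condition (25) holds because the quotients of $(x^*,0)$ are bounded in $\mathbb R^n\times\{0\}$.

Theorem 4 thus gives multipliers and functions $\xi_i$ satisfying (8). By (20), the multiplier of the state constraint is $-\gamma$, where $\gamma\ge0$ is carried by the active set, and $\nu$ has the stated property. In a direction $(q,\theta)$, with $q\in C(I,\mathbb R^n)$ and $\theta\in\Theta$ constant, the operator (26) has second component zero and first component

$$\dot\theta\,\dot x^*+g_t\theta+g_xq+\sum_ig_{y_i}\Big[q(a_i)+\xi_i\big(\alpha_{i,t}\theta+\alpha_{i,x}q-\theta(a_i)\big)\Big].$$

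Let $\mu^1$ be the vector measure representing $q\mapsto\langle\mu,(q,0)\rangle$, and put $p(t):=\mu^1((t,T])$. Then $P_\mu(t)$ acts as $p(t)$ on constant functions with values in $\mathbb R^n\times\{0\}$.

For $\theta=0$, (19) reads

$$\int_Id\mu^1q=(\lambda_0\phi_x+\nu\psi_x)q(T)-\int_Jc_xq\,d\gamma+\int_J\Big[\Big(p\,g_x+\sum_i\eta_i\alpha_{i,x}\Big)q+\sum_iw_i\,q(a_i)\Big]ds .$$

This is an equality of measures, and its value on $(t,T]$ is (9). Condition (21), applied to a countable dense set of constant controls, gives (10).

Since $\theta$ is free, (20) gives $\langle\mu,(0,\theta)\rangle=0$. For $q=0$, (19) and (10) therefore yield

$$0=-\int_Jc_t\theta\,d\gamma+\int_J\Big[h\,\dot\theta+\Big(p\,g_t+\sum_i\eta_i\alpha_{i,t}\Big)\theta-\sum_i\eta_i\,\theta(a_i)\Big]ds .$$

So the distributional derivative of $h$ on $(0,T)$ is the measure whose value on $(t_1,t_2]$ is the right-hand side of (11). The function $h$ is right-continuous, because $p$ is right-continuous and $v$ is continuous on the compact set $J\times U$. Hence (11) holds. $\square$

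**Proof of Corollary 1.** **a.** The functions $a_i$ are Lipschitz continuous. By the area formula, the inverse image of a null set under $a_i$ meets $\{\dot a_i\ne0\}$ in a null set. Applied to the set where $x^*$ is not differentiable, this gives the first assertion. If $\dot a_i\ne0$ a.e., the area formula also shows that the image of the measure $w_i\,ds$ under $a_i$ has density $\sum_{a_i(s)=t}w_i(s)/|\dot a_i(s)|$. Now differentiate (9).

**b.** On $\{\dot a\ne0\}$, the argument in a. applies to the null set where $\dot x^*(\sigma)=v(\sigma,u^*(\sigma))$ fails. It remains to treat $\{\dot a=0\}$. On the interval where $a>0$, define the Lipschitz continuous functions

$$\tilde p(t):=\lambda_0\phi_x+\nu\psi_x+\int_{a(t)}^T(p\,g_x+\eta\,\alpha_x)\,ds+\int_t^Tw\,ds,\qquad\tilde h(t):=\max_{u\in U}\tilde p(t)\,v(a(t),u).$$

Let $t<T$ lie in no interval of constancy of $a$. By (9), $p$ is continuous at $a(t)$ and $p(a(t))=\tilde p(t)$. Let $U_t$ be the set of maximizers in (10) at time $a(t)$. By continuity, all cluster points of $u^*(\sigma)$ as $\sigma\to a(t)$ belong to $U_t$. Hence $D(a(t))$ is contained in the convex hull of $v(a(t),U_t)$.

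For a.e. such $t$ with $\dot a(t)=0$, the function $\tilde h$ is differentiable at $t$ and $d\tilde p/dt=-w(t)$. Since $v$ is Lipschitz continuous in time, $v(a(\cdot),u)$ has derivative zero at $t$. For $u\in U_t$, the nonnegative function $\tilde h-\tilde p\,v(a(\cdot),u)$ vanishes at $t$, so its derivative there is zero. Thus $w(t)\,v(a(t),u)=-d\tilde h/dt$ for every $u\in U_t$. It follows that $w(t)\xi(t)$ has the same value. As $u^*(a(t))\in U_t$, the proof is complete. $\square$

## 9. Proof of Theorem 2

**a.** For any admissible trajectory, define $\sigma$ by $x_1(4)=2\sigma-4$. Then $x_1(s)\le\min\{s,2\sigma-s\}$ on $I$. Consequently,

$$x_1(s)\le\xi s+(1-\xi)\sigma\qquad\text{for all }\xi\in[-1,1]. \tag{40}$$

Use (40) with $s=x_2(t)$ and $\xi=\bar\xi(t)$, where $\bar\xi:=1$ on $[0,3]$ and $\bar\xi(t):=-(t-2)/3$ on $(3,4]$. Since $\int_0^4(1-\bar\xi)\,dt=3/2$, the terms containing $\sigma$ cancel. The criterion is therefore at most

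$$3+\int_0^4\Big[\bar\xi(t)\,x_2(t)-\tfrac16(t-x_2(t))^2\Big]dt .$$

Every admissible trajectory satisfies $x_2(t)\le t-1$. Under this restriction, the integrand has its unique maximum at $x_2(t)=\min\{t-1,2\}$. For this $x_2$, equality in (40) for a.e. $t$ holds exactly when $x_1(s)=s$ on $[0,2]$ and $\sigma=2$. So $x^*$ is the unique optimal trajectory.

In this problem, (9) reads

$$p_1(t)=-\tfrac34+\operatorname{meas}\{s:x_2(s)>t\},\qquad p_2(t)=\int_t^4\Big[\xi(s)+\tfrac13\big(s-x_2(s)\big)\Big]ds. \tag{41}$$

On $(3,4)$ we have $u_2^*=0$, so (10) forces $p_2=0$ there. Hence $\xi(t)=-(t-2)/3$ a.e. on $(3,4)$. This function is not constant, and it differs from the one-sided derivatives $\pm1$.

**b.** Take $\xi=1$ on $[0,\sigma+1)$ and $\xi(t)=-(t-\sigma)/3$ on $[\sigma+1,4]$. As in a., the latter values are forced. Since $\sigma\ge1$, (8) holds.

By (41), $p_1=9/4-t>0$ on $[0,\sigma)$ and $p_1=-3/4$ afterwards. Also $p_2>0$ on $[0,\sigma+1)$ and $p_2=0$ afterwards. So (10) holds.

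The function $h-|p_1|$ is continuous. The second equality in (12) therefore becomes

$$\tfrac32-\sigma=-\tfrac16\big((4-\sigma)^2-1\big).$$

Its only root in $[1,9/4]$ is $\sigma=2$.

**c.** Let $\delta$ bound the perturbations and their first derivatives. The trajectories are uniformly Lipschitz continuous, and the equations are affine in controls that range over a compact convex set. So the set of trajectories is compact, and optimal solutions exist. By the same compactness and the uniqueness in a., optimal trajectories converge uniformly to $x^*$ as $\delta\to0$.

Fix an optimal solution. Take any multipliers satisfying (8)–(10) with $\lambda_0=1$; they exist by Theorem 1. By (8), (9) and Gronwall's inequality, $p$ is bounded independently of $\delta$. So the coefficient $w$ of the delayed value of $x_1$ is $1+O(\delta)$, and

$$\begin{gathered}p_1(t)=-\tfrac34+\int_t^4O(\delta)\,ds+\int_{\{x_2>t\}}w\,ds,\\ -\dot p_2=\xi+\tfrac13(t-x_2)+O(\delta),\qquad p_2(4)=0.\end{gathered}\tag{42}$$

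Let $\bar a:=\max x_2$, which is close to 2. Since $|\dot x_2|\le2$, the function $x_2$ spends time at least $(t_2-t_1)/2$ in any interval $(t_1,t_2]\subset[0,\bar a]$. For small $\delta$, therefore, $p_1$ is strictly decreasing on $[0,\bar a]$. It is positive near 0 and negative on $[\bar a,4)$. So $u_1$ switches once, from $1$ to $-1$, at some $\sigma\le\bar a$. By uniform convergence, $\sigma\to2$ as $\delta\to0$.

By (8), $\xi=1+O(\delta)$ where $x_2<\sigma$, and $\xi=-1+O(\delta)$ where $x_2>\sigma$. In the second case, $(t-x_2)/3\le(4-\sigma)/3$, which is close to $2/3$. So (42) gives $\dot p_2\,(x_2-\sigma)\ge\frac14|x_2-\sigma|$ for small $\delta$. By (10), $p_2\dot x_2\ge\frac12|p_2|$. The function $\Gamma:=p_2\,(x_2-\sigma)$ thus satisfies

$$\dot\Gamma\ge\tfrac14|x_2-\sigma|+\tfrac12|p_2|,\qquad\Gamma(4)=0 .$$

Let $t_0$ be the first time at which $x_2=\sigma$. Then $\Gamma(t_0)=0$, so $x_2=\sigma$ and $p_2=0$ on $[t_0,4]$. On $[0,t_0)$ we have $\Gamma<0$, hence $p_2>0$ and $u_2=1$. Therefore $t_0=\sigma+1+O(\delta)$, which tends to 3.

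Finally, (42) gives $\xi(t)=-(t-\sigma)/3+O(\delta)$ a.e. on $[t_0,4]$. For small $\delta$, this function is not a.e. constant. $\square$
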